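\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bits}{\{\pm1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Lifting uniform learners via coalescing random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that uniform-distribution learners can be lifted, as black boxes, to distributions that have no small decomposition into uniform pieces. Suppose a class closed under restrictions is agnostically learnable in polynomial time from uniform examples. Then, with membership queries, it is agnostically learnable in polynomial time under every constant-bounded product distribution, and in time $(n/\eps)^{O(\log n)}$ under every product distribution and every Ising model in the Dobrushin regime. For classes closed under projections, quasipolynomial time suffices under any given polynomial-size probabilistic circuit, including hidden Markov models. Earlier lifters of uniform learners have exponential overhead already for one biased product distribution.

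These results follow from a single lifting lemma, whose overhead is governed by the time that a random walk through subcubes takes to forget its starting point. We also prove that our exponent for product distributions is optimal up to a constant factor, and that a blackbox lifter cannot do without membership queries.
\end{abstract}

\section{Introduction}

Many of the strongest algorithms in learning theory assume that examples are uniform over $\bits^n$. Carrying one of them over to another distribution usually means opening up its analysis and rebuilding it. This paper is about the extent to which that work can be done once, for all algorithms at the same time.

\paragraph{Lifting by decomposition.} Blanc, Lange, Malik, and Tan~\cite{BLMT23} proposed converting uniform-distribution learners, as black boxes, into learners for other distributions $\D$, at a cost that depends on the complexity of $\D$. They did so when the pmf of $\D$ is a depth-$d$ decision tree: a learner with $m$ samples is lifted in time $\poly(n)\cdot(dm/\eps)^{O(d)}$, given subcube conditional samples. Blanc, Lange, Strassle, and Tan~\cite{BLST25} removed the conditional samples, preserved noise tolerance, and allowed subcube partitions and other base distributions.

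\paragraph{The limits of decomposition.} Both lifters cut $\D$ into pieces on which the base learner already works, and train one hypothesis per piece. Natural distributions have too many pieces. If the coordinates are independent and each equals $1$ with probability $1/4$, the decision tree depth is $n$, the largest possible. Results for product distributions~\cite{FJS91,BOW10} and graphical models~\cite{CGMV26,FYYZ26} have instead relied on particular algorithms or particular concept classes.

\subsection{This work}

We take up the question that these works leave open:
\begin{quote}
\emph{Does learnability under the uniform distribution, by itself, imply learnability under distributions made of exponentially many uniform pieces?}
\end{quote}
For noise-tolerant learners and several central families of distributions, we show that it does, once the lifted learner may make membership queries. The reason is that pieces overlap. Hypotheses trained on some subcubes can label a training set for another subcube, on which the target was never queried. The cost of lifting then depends on how many such handoffs are needed, and that number can be logarithmic or constant even when there are exponentially many pieces.

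\section{Our results}

We measure the complexity of a distribution as follows.

\begin{definition}[Subcube walks, informal; see Definition~\ref{def:walk}]
A step of a \emph{subcube walk} for $\D$ selects a subcube in which the current point $x\sim\D$ is uniformly distributed, and moves to a uniform point of that subcube. The walk \emph{coalesces} in $k$ steps if, when it is run from all starting points with the same randomness, only a few endpoints remain after $k$ steps.
\end{definition}

A depth-$d$ decision tree distribution has a one-step walk with at most $2^d$ endpoints: resample $x$ inside its leaf. The distributions of~\cite{BLMT23} thus belong to the case $k=1$.

\subsection{First main result: Lifting along walks}

Call a product distribution \emph{$p$-bounded} if $\Pr[x_i=1]\in[p,1-p]\cup\{0,1\}$ for all $i$. An \emph{Ising model} is a distribution $\D(x)\propto\exp(\sum_{i<j}J_{ij}x_ix_j+\sum_i b_ix_i)$, where $J$ is symmetric with zero diagonal. It is in the \emph{Dobrushin regime} if $\max_i\sum_j|J_{ij}|\le1-\eta$ for a constant $\eta>0$. There is no restriction on its graph. \emph{Probabilistic circuits}, or sum-product networks, build distributions from mixtures and independent products. Decision tree distributions of any depth, mixtures of product distributions, and hidden Markov models all have circuits of size polynomial in their descriptions.

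\begin{theorem}[Lifting agnostic learners; see Theorem~\ref{thm:formal} for general walks]\label{thm:main}
Let $\C$ be closed under restrictions and agnostically learnable from uniform random examples to accuracy $\eps$ in time $T(\eps)\ge n/\eps$. Then $\C$ is agnostically learnable under $\D$ with membership queries in time $T(\eps^2/\kappa)^{O(\kappa)}$, where:
\begin{enumerate}
\item $\kappa=O(\log(1/p))$ if $\D$ is a $p$-bounded product distribution;
\item $\kappa=O(\log n)$ if $\D$ is any product distribution, or an Ising model in the Dobrushin regime;
\item $\kappa=O(\log n\cdot\log(s/\eps))$ if $\D$ is computed by a probabilistic circuit of size $s$ and $\C$ is closed under projections.
\end{enumerate}
The learner is given a description of $\D$. For product distributions, and for Ising models as above with $|b_i|=O(\log n)$, unlabeled samples from $\D$ suffice instead.
\end{theorem}

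The lifted learner keeps the guarantee $\mathrm{opt}+\eps$. The base learner may also make nonadaptive queries that are individually uniform. For classes closed under projections it may make arbitrary queries, at a further quasipolynomial cost (Corollary~\ref{cor:adaptive}).

For example, intersections of $\ell$ halfspaces are agnostically learnable under the uniform distribution in time $n^{\poly(\log\ell,1/\eps)}$~\cite{KKMS08,Kan14}. They are therefore agnostically learnable with queries in time $n^{\poly(\log\ell,\log n,1/\eps)}$ under any given hidden Markov model with $\poly(n)$ states, with no mixing assumption. Likewise, functions whose Fourier $\ell_1$-norm is $\poly(n)$, which need not have low-degree approximations, are agnostically learnable with queries in time $(n/\eps)^{O(\log n)}$ throughout the Dobrushin regime (using Fact~\ref{fact:sparse}).

When the walk has constant length, we need no noise tolerance.

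\begin{theorem}[Lifting arbitrary learners]\label{thm:any}
Let $\C$ be closed under restrictions and PAC learnable in polynomial time under the uniform distribution. For every constant $p>0$, $\C$ is learnable in polynomial time with membership queries under every unknown $p$-bounded product distribution.
\end{theorem}

\subsection{Second main result: The overhead and the queries are necessary}

Write $\mu_p$ for the product distribution with $\Pr[x_i=1]=p$ for all $i$. At inverse-polynomial accuracy, Theorem~\ref{thm:main} turns polynomial time into time $n^{O(\log(1/p))}$ under $\mu_p$. No method, blackbox or not, does better in general.

\begin{theorem}[The exponent is optimal]\label{thm:tight}
Let $n$ be large and $p=1/q$ for an integer $2\le q\le\sqrt n$. There is a class closed under projections that is agnostically learnable under the uniform distribution in time $\poly(n/\eps)$, with nonadaptive and individually uniform queries, but that requires $n^{\log_2(1/p)-1}$ queries and examples to learn under $\mu_p$ to expected error $n^{-2}$.
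\end{theorem}

The lifters of~\cite{BLMT23,BLST25} use only random labeled examples. No lifter with that feature reaches even $\mu_{1/4}$.

\begin{theorem}[Queries are necessary; see Theorem~\ref{thm:bb}]\label{thm:queries}
A blackbox lifter from the uniform distribution to $\mu_{1/4}$ that makes no membership queries needs $2^{\Omega(n)}$ examples or calls to the base learner. This holds even for agnostic base learners and realizable targets.
\end{theorem}

\paragraph{Proof overview of Theorem~\ref{thm:main}.} Let $\D$ be a product distribution, and draw $z\sim\D$ during training. A test point $x\sim\D$ is, by symmetry, uniform in the subcube spanned by $x$ and $z$. The base learner could therefore predict at $x$ if it had labels for $m$ uniform points of this subcube. Each of these points is a hybrid of $x$ and $z$, and is itself distributed as $\D$. We predict their labels recursively, with a new $z$ at each level.

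A hybrid keeps about half of the coordinates that its parent inherited from $x$. After $k=O(\log n)$ levels, each of the $m^k$ points at the bottom of the recursion depends on very few bits of $x$. We query all the possibilities during training. The same recursion works for any coalescing walk. To control the errors, we show that an agnostic learner can be made to recompute a function without moving it noticeably farther from any concept. The errors of the levels then add.

\subsection{Other related work}

\paragraph{Predictions as labels.} The closest technique is the Cartesian grid of Gheorghiu~\cite{Ghe26}, who learns DNFs agnostically under the uniform distribution by processing one block of variables at a time, with each block's predictions serving as labels for the next. In our terms, the grid is the walk for the uniform distribution that resamples one block per step. Our recursion has the same form, but its subcubes may depend on the current point and its endpoints need only nearly coincide. These two changes let it move from one distribution to another. We also take from~\cite{Ghe26} the idea of reconstructing repeatedly to obtain an agnostic guarantee. Grids play a related role in pseudorandom synthesizers~\cite{NR99} and high-arity PAC learning~\cite{CM24}.

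\paragraph{Transferring low-degree approximation.} Blais, O'Donnell, and Wimmer~\cite{BOW10} used the subcube spanned by two samples to transfer noise sensitivity bounds to product distributions. Kanade and Mossel~\cite{KM15} proposed learning through Markov chains. Chandrasekaran, Gaitonde, Moitra, and Vasilyan~\cite{CGMV26} and Feng, Yang, Yu, and Zhang~\cite{FYYZ26} proved low-degree approximation theorems for graphical models, the latter using coalescence. These algorithms need no queries, and~\cite{CGMV26} covers Ising models beyond the Dobrushin regime. They apply to classes with low-degree approximations, whereas we assume only that a learner exists.

\paragraph{Indirect learning.} One can also learn the composition of the target with a sampler for $\D$, and then invert the sampler~\cite{FJS91,BCKRS22}. That requires a learner for the composed class, which can be much richer than $\C$.

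\section{Discussion and future work}

Three gaps remain. First, for learners with no noise tolerance, our overhead is doubly exponential in the length of the walk, and we do not know whether this is necessary. Second, our result for probabilistic circuits needs the circuit. Conditional samples, as in~\cite{BLMT23}, might replace it. Third, we use coalescence, which asks for more than rapid mixing. It would be interesting to know whether mixing suffices, and conversely whether every distribution that admits an efficient lifter has a short coalescing walk.

\section{Preliminaries}

\paragraph{Notation.} Let $X=\bits^n$ with $n\ge2$, and let $\U$ be uniform on $X$. We write $\ip{g,h}_\D=\E_{x\sim\D}[g(x)h(x)]$ and $\|g\|_\D^2=\ip{g,g}_\D$. The map $\clip$ rounds a real number to the nearest point of $[-1,1]$. Accuracy parameters lie in $(0,1/2]$. We assume unit-cost real arithmetic and sampling of uniform reals.

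A \emph{restriction} is a map $\rho:X\to X$ whose $i$-th output is either a constant or the $i$-th input. A \emph{projection} is a map $\rho:X\to X$ in which every output is a constant, an input, or a negated input. A class $\C$ of functions $X\to\bits$ is closed under such maps if $f\circ\rho\in\C$ for all $f\in\C$.

\paragraph{Learners.} A learner has a random string and query access to a target $g:X\to[-1,1]$. It returns a hypothesis $h:X\to[-1,1]$ that can be evaluated without access to $g$. Its running time includes one evaluation of $h$. We clock all learners, so that they return some hypothesis on every target.

\begin{definition}[Oblivious learners]
A learner is \emph{oblivious} if its list of queries is determined by its random string, and each query on its own is uniform on $X$.
\end{definition}

In particular, a learner that uses only uniform random examples is oblivious.

\begin{definition}[Agnostic and robust learners]
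A learner for $\C$ under $\D$ is \emph{$\eps$-agnostic} if, for every target $g$ and every $f\in\C$,
\[\E\ip{h,g}_\D\ge\ip{f,g}_\D-\eps.\]
It is \emph{$(\alpha,c)$-robust} if, for every target $g$ and every $f\in\C$,
\[\E\|h-f\|_\D^2\le\alpha+c\,\|g-f\|_\D^2.\]
\end{definition}

A learner in the usual agnostic model~\cite{KSS94} meets the first definition if we label each example $x$ by a random sign of mean $g(x)$. Conversely, if $g$ is Boolean and $\tau$ is uniform in $[-1,1]$, the Boolean hypothesis $\sign(h-\tau)$ has expected error at most $\mathrm{opt}+\eps/2$. Repetition and validation convert between expected and high-probability guarantees at polynomial cost. As in~\cite{BLMT23}, every learner is somewhat robust.

\begin{fact}\label{fact:auto}
An oblivious $m$-query learner with Boolean hypotheses and expected error $\eps$ under $\U$ on all targets in $\C$ yields an oblivious $(4\eps,4m)$-robust learner.
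\end{fact}
\begin{proof}
Run it on $\sign(g)$. Each answer differs from $f$ with probability at most $\|g-f\|_\U^2$. Hence $\Pr[h(x)\ne f(x)]\le\eps+m\|g-f\|_\U^2$, and $\E\|h-f\|_\U^2$ is four times this probability.
\end{proof}

\section{Our lifting lemma}

We allow the state of a walk to carry more information than a point of $X$.

\begin{definition}[Subcube walks]\label{def:walk}
A walk of length $k\ge1$ for $\D$ has state spaces $\Omega_0=X,\Omega_1,\dots,\Omega_k$, position maps $\pi:\Omega_t\to X$ (the identity on $\Omega_0$), and independent random seeds $\omega_1,\dots,\omega_k$. Step $t$ is a rule that maps a state $\xi\in\Omega_{t-1}$ and the seed $\omega_t$ to a \emph{chart} $B:X\to\Omega_t$ and an \emph{address} $r\in X$.

A \emph{run} draws $\xi_0\sim\D$ and $u_1,\dots,u_k\sim\U$ independently of each other and of the seeds. For $t=1,\dots,k$, it obtains $(B_t,r_t)$ from $(\xi_{t-1},\omega_t)$ and sets $\xi_t=B_t(u_t)$. For $w,K\ge1$, we call this a \emph{$(k,w,K)$-walk} if:
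\begin{enumerate}
\item[(W1)] $\pi\circ B_t$ is always a restriction, and $\pi(B_t(r_t))=\pi(\xi_{t-1})$.
\item[(W2)] In a run, $r_t$ is uniform and independent of $B_t$.
\item[(W3)] From $\omega=(\omega_t)$ and $u=(u_t)$ one can list a set $Z(\omega,u)$ that contains $\pi(\xi_k)$ for every starting point in the support of $\D$, and $\E\,|Z(\omega,u)|^{1/w}\le K^{1/w}$.
\end{enumerate}
A \emph{projection walk} allows projections in (W1). The walk has \emph{overhead} $\Gamma\ge n$ if drawing a seed, computing an address, evaluating a chart or $\pi$, and listing the next element of $Z$ each take time at most $\Gamma$.
\end{definition}

By (W2), $\pi(B_t(u_t))$ has the same law as $\pi(B_t(r_t))$. So by (W1), $\pi(\xi_t)\sim\D$ for all $t$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
\textsc{WalkLift}$(\A_1,\dots,\A_k,\delta)$:

\smallskip
\textbf{Input:} A $(k,w,K)$-walk, query access to $g$, and oblivious learners $\A_t$ making $m_t$ queries. Let $M=m_1\cdots m_k$.
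\begin{enumerate}
\item Draw the seeds $\omega$. For each $t$, draw a random string $\sigma_t$ for $\A_t$, which determines its queries $q_{t,1},\dots,q_{t,m_t}$.
\item For each $j\in[m_1]\times\dots\times[m_k]$, list $Z_j=Z(\omega,(q_{1,j_1},\dots,q_{k,j_k}))$. If a list grows beyond $K(M/\delta)^w$ elements, stop and return the zero function.
\item Query $g$ on $\bigcup_jZ_j$ and store the answers in a table.
\item Return $H_0$, where $H_t:\Omega_t\to[-1,1]$ is defined recursively:
\begin{enumerate}
\item $H_k(\xi)=g(\pi(\xi))$, read from the table ($0$ if absent).
\item For $H_{t-1}(\xi)$, obtain $(B,r)$ from $(\xi,\omega_t)$. Run $\A_t$ with string $\sigma_t$ on the target $H_t\circ B$, and evaluate its hypothesis at $r$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\caption{The lifter. All calls at one level of the recursion share their randomness.}
\label{fig:lift}
\end{figure}

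\begin{lemma}[Lifting lemma]\label{lem:lift}
Let $\C$ be closed under restrictions and let $\D$ have a $(k,w,K)$-walk. Suppose each $\A_t$ is oblivious and $(\alpha_t,c_t)$-robust for $\C$ under $\U$. Then \textsc{WalkLift} (Figure~\ref{fig:lift}) is
\[\Big(\delta+\sum_{t=1}^k\alpha_t\,c_1\cdots c_{t-1},\ \ c_1\cdots c_k\Big)\text{-robust}\]
for $\C$ under $\D$. It makes at most $KM(M/\delta)^w$ nonadaptive queries. Its running time is polynomial in this number, $k$, $\Gamma$, and the running times of the $\A_t$. The same holds for projection walks if $\C$ is closed under projections.
\end{lemma}

\begin{proof}
Fix $g$ and $f\in\C$. We first analyze the ideal recursion in which $H_k=g\circ\pi$ everywhere. Take a run with the same seeds $\omega$, whose $\xi_0$ and $u$ are independent of the strings $\sigma_t$, and set
\[L_t=\E\big[(H_t(\xi_t)-f(\pi(\xi_t)))^2\big].\]
Then $L_k=\|g-f\|_\D^2$ and $L_0=\E\|H_0-f\|_\D^2$.

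The function $H_t$ depends only on seeds and strings with index greater than $t$. The pair $(B_t,r_t)$ depends only on $\xi_0$, $\omega_1,\dots,\omega_t$, and $u_1,\dots,u_{t-1}$. Together with (W2), this shows that $B_t,r_t,H_t,\sigma_t,u_t$ are mutually independent.

Condition on $B_t$ and $H_t$. This fixes the target $g'=H_t\circ B_t$ and the function $f'=f\circ\pi\circ B_t$, which lies in $\C$ by (W1). If $h'$ is the hypothesis of $\A_t$ on $g'$, then $H_{t-1}(\xi_{t-1})=h'(r_t)$ and $f(\pi(\xi_{t-1}))=f'(r_t)$. Robustness gives
\[\E_{\sigma_t,r_t}\big[(h'(r_t)-f'(r_t))^2\big]\le\alpha_t+c_t\,\E_{u_t}\big[(g'(u_t)-f'(u_t))^2\big].\]
Removing the conditioning, we get $L_{t-1}\le\alpha_t+c_tL_t$. Unrolling this proves the claimed bound for the ideal recursion, without the term $\delta$.

We now compare with the algorithm. For $x$ in the support of $\D$, the branch of the recursion indexed by $j$ follows the walk from $x$ with $u_t=q_{t,j_t}$, so it ends at a position in $Z_j$. Unless Step~2 stops, the returned function therefore agrees with the ideal $H_0$ on the support of $\D$. For fixed $j$, the points $q_{t,j_t}$ are independent, uniform, and independent of $\omega$. By (W3) and Markov's inequality,
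\[\Pr\big[|Z_j|>K(M/\delta)^w\big]\le\delta/M.\]
So Step~2 stops with probability at most $\delta$, and when it does, the squared error is $1$. Finally, one evaluation of $H_0$ makes at most $kM$ calls to the learners.
\end{proof}

\section{Constructing coalescing walks}

In the first two constructions, a step selects a set $F$ of free coordinates, and the position of $B(u)$ is $x$ with its coordinates in $F$ overwritten by those of $u$. The address equals $x$ on $F$ and consists of fresh uniform bits from the seed elsewhere. Then (W1) is automatic, and (W2) holds if $x_F$ is uniform given $B$.

\subsection{Product distributions}

\begin{lemma}\label{lem:product}
A $p$-bounded product distribution has a $(k,1,1)$-walk with $k=\lceil\log_2(1/p)\rceil$ and overhead $\poly(n,k)$.
\end{lemma}

\begin{proof}
Let $y_i$ be a least likely value of $x_i$, let $p_i\le1/2$ be its probability, and put $p_{i,t}=\min(2^tp_i,1/2)$. A state is a pair $(x,A)$, where $A$ is a set of \emph{active} coordinates, initially $\{i:p_i>0\}$. We maintain the following invariant after $t$ steps: the pairs $(x_i,\Ind[i\in A])$ are independent, $x_i=-y_i$ whenever $i\notin A$, and $\Pr[x_i=y_i\mid i\in A]=p_{i,t}$.

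The seed of step $t+1$ contains two sets $P$ and $Q$. Independently, each $i$ with $p_i>0$ joins $P$ with probability $p_{i,t}/(1-p_{i,t})$ and joins $Q$ with probability $2p_{i,t}/p_{i,t+1}-1$. Both numbers lie in $[0,1]$. The free set and the active set of $B(u)$ are
\[F=\{i\in A:x_i=y_i\text{ or }i\in P\},\qquad A'=\{i\in A:u_i=y_i\text{ or }i\in Q\}.\]

Given $i\in A$, each of the events $\{i\in F,\,x_i=y_i\}$ and $\{i\in F,\,x_i=-y_i\}$ has probability $p_{i,t}$. Outside $F$ we have $x_i=-y_i$. So $B$ is determined by $(A,F,Q)$, and given these sets $x_F$ is uniform. This is (W2).

The new coordinate $x_i'$ equals $y_i$ exactly when $i\in F$ and $u_i=y_i$, and then $i\in A'$. Given $i\in A$, this has probability $p_{i,t}$, while $i\in A'$ has probability $p_{i,t}/p_{i,t+1}$. The invariant is preserved.

The active sets never depend on the starting point. In the last step $p_{i,k-1}=1/2$ for every active $i$, so $F=A$. The final position is then $u_k$ on $A$ and $-y$ elsewhere, which gives (W3) with a single endpoint.
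\end{proof}

\subsection{Ising models}

We decouple coordinates with Edwards--Sokal bonds~\cite{ES88}, and then use the subcube spanned by two samples. We track coalescence with a bounding chain, a tool from perfect sampling~\cite{PW96,Hub04}.

\begin{lemma}\label{lem:ising}
An Ising model with $\max_i\sum_j|J_{ij}|\le1-\eta$ and arbitrary fields has an $(O(\eta^{-2}\log n),O(1/\eta),2)$-walk with overhead $\poly(n/\eta)$.
\end{lemma}

\begin{proof}
States are points of $X$. Put $\lambda=\eta/768$ and $\theta_0=\eta/72$. Each seed contains three independent objects: a set $S$ including each coordinate independently with probability $\lambda$; a graph $G$ including each pair $\{i,j\}$ independently with probability $1-e^{-2|J_{ij}|}$; and a uniform $\tau\in[-1,1]^n$.

At state $x$, call a pair $\{i,j\}\subseteq S$ \emph{bonded} if it is in $G$ and $J_{ij}x_ix_j>0$. Let $I$ consist of the elements of $S$ that are in no bonded pair. For $i\in S$, set
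\[\phi_i=b_i+\sum_{j\notin S}J_{ij}x_j,\qquad z_i=\sign(\tanh\phi_i-\tau_i).\]
The free set is $F=\{i\in I:z_i\ne x_i\}$. Thus the new value of coordinate $i$ is $\mathrm{Maj}(x_i,z_i,u_i)$ if $i\in I$, and $x_i$ otherwise.

\paragraph{Uniformity.} Suppose $x\sim\D$ and condition on $S$. For every pair in $S$,
\[e^{J_{ij}x_ix_j}\cdot\Pr[\{i,j\}\text{ is not bonded}\mid x]=e^{-|J_{ij}|},\]
which does not depend on $x$. Bonded pairs do not meet $I$. Hence, given the set of bonded pairs and the coordinates outside $I$, the bits $x_i$ for $i\in I$ are independent with means $\tanh\phi_i$. The bits $z_i$ are independent copies of them. Given also $F$ and $x_{I\setminus F}$, the string $x_F$ is therefore uniform. This proves (W2), and it shows inductively that each state has law $\D$.

\paragraph{The bounding chain.} We maintain a subcube that contains the current state for every starting point. Let $V$ be its set of \emph{unknown} coordinates, initially $[n]$. Put $a_i=\sum_{j\in V}|J_{ij}|$ and $d_i=\Ind[i\in V]+a_i$. By symmetry of $J$,
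\[\sum_ia_i\le(1-\eta)|V|,\qquad\sum_id_i\le(2-\eta)|V|,\qquad d_i\le2.\]

As $x$ ranges over the subcube, $\tanh\phi_i$ stays in an easily computed interval of length at most $2a_i$. Call $z_i$ unknown if $\tau_i$ lies in this interval, which has probability at most $a_i$. For $i\in S$, let $W_i$ indicate that $\mathrm{Maj}(x_i,z_i,u_i)$ is not determined by $u_i$ and the known bits among $x_i,z_i$. If zero, one, or two of these bits are unknown, $W_i=1$ has probability $0$, $1/2$, or $1$ over $u_i$. So $\E[W_i\mid S]\le d_i/2$.

Call an edge of $G$ \emph{risky} if it lies inside $S$ and meets $V$. The new unknown set $V'$ consists of $V\setminus S$, all $i\in S$ with $W_i=1$, and all endpoints of risky edges. We check that every other coordinate has a determined new value. This is clear outside $S$. If $i\in S\setminus V'$, then $i$ is on no risky edge, so the known bits decide whether $i\in I$. If $i\in I$, its new value is determined because $W_i=0$. If $i\notin I$, it is in a bonded pair that is not risky, so it is known and does not move.

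\paragraph{Contraction.} Fix the current subcube and $0\le\theta\le\theta_0$, and let $s_i=\Ind[i\in S]$. Given $S$, the $W_i$ and the edge indicators are independent. Using $e^\theta-1\le\theta(1+\theta)$, $e^{2\theta}-1\le3\theta$, and $1-e^{-2|J_{ij}|}\le2|J_{ij}|$, we get
\[\E\big[e^{\theta|V'|}\mid S\big]\le\exp\Big(\theta|V|+\sum_i\beta_is_i+6\theta Y\Big),\]
where
\[\beta_i=\tfrac12\theta(1+\theta)d_i-\theta\,\Ind[i\in V],\qquad Y=\sum_{i\in V}\sum_js_is_j|J_{ij}|.\]
We have $\sum_i\beta_i\le\theta(\theta-\eta/2)|V|$. Also $|\beta_i|\le\theta d_i$, so $\sum_i\beta_i^2\le4\theta^2|V|$. Therefore
\begin{equation}\label{eq:linear}
\E\,e^{2\sum_i\beta_is_i}\le\exp\Big(\lambda\sum_i(2\beta_i+4\beta_i^2)\Big)\le\exp\big(\lambda\theta(18\theta-\eta)|V|\big).
\end{equation}

For $R\subseteq[n]$, let $Y_R=\sum_{i\in V\cap R}s_i\sum_{j\notin R}s_j|J_{ij}|$. Then $Y=4\,\E_RY_R$ for a uniformly random $R$. We apply Jensen's inequality, and then the bound $\E e^{ts_i}\le e^{2\lambda t}$ for $0\le t\le1$, first to the coordinates in $R$ and then to the rest:
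\begin{equation}\label{eq:quadratic}
\E\,e^{12\theta Y}\le\max_R\E\,e^{48\theta Y_R}\le\E\exp\Big(96\lambda\theta\sum_js_ja_j\Big)\le\exp\big(192\lambda^2\theta|V|\big).
\end{equation}
Combining (\ref{eq:linear}) and (\ref{eq:quadratic}) by Cauchy--Schwarz,
\[\E\,e^{\theta|V'|}\le\exp\big(\theta|V|\,(1+\lambda(9\theta-\eta/2+96\lambda))\big)\le\exp\big(\theta(1-\lambda\eta/4)|V|\big).\]

This holds for all $\theta\le\theta_0$, so it can be iterated. After $k=\lceil4\ln n/(\lambda\eta)\rceil$ steps, the unknown set $V_k$ satisfies $\E e^{\theta_0|V_k|}\le e^{\theta_0}$. Let $Z$ be the final subcube and $w=(\ln2)/\theta_0$. Since $|Z|=2^{|V_k|}$, we have $\E|Z|^{1/w}\le2^{1/w}$.
\end{proof}

\subsection{Probabilistic circuits}

A probabilistic circuit is a directed acyclic graph in which each gate computes a distribution on a nonempty set of coordinates, called its \emph{scope}. A leaf computes a point mass on one coordinate. A product gate computes the product of two children with disjoint scopes. A sum gate computes a mixture of children with equal scopes. The root has scope $[n]$, and the size counts gates and wires. We use a standard decomposition that goes back to Hyafil~\cite{Hya79}.

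\begin{fact}\label{fact:split}
A size-$s$ circuit on $n\ge2$ coordinates computes a mixture of at most $s$ distributions $\D'\times\D''$, where each factor has a circuit of size at most $s$ on at most $2n/3$ coordinates. The mixture can be found in time $\poly(s)$.
\end{fact}
\begin{proof}
Sample from the circuit top-down, visiting one child of each sum gate and both children of each product gate. Call a gate \emph{big} if its scope has more than $2n/3$ elements. The visited big gates form a path from the root, ending at a product gate $\gamma$ with no big child. Condition on $\gamma$. Its child $\gamma'$ of larger scope has between $n/3$ and $2n/3$ coordinates. These are drawn from the distribution of $\gamma'$, independently of the others. To get a circuit for the others, delete the big gates that cannot reach $\gamma$, reweight the remaining big sum gates by Bayes' rule, and replace $\gamma$ by its other child.
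\end{proof}

\begin{lemma}\label{lem:circuit}
A distribution with a size-$s$ circuit is within total variation distance $\eps$ of one that has a $(k,1,1)$ projection walk, with $k=O(\log n\cdot\log(s/\eps))$ and overhead $2^{O(k)}$.
\end{lemma}
\begin{proof}
Applying Fact~\ref{fact:split} recursively gives a sampler with $\ell=O(\log n)$ rounds, described by a tree of size $s^{O(\log n)}$. In each round, the unassigned coordinates are partitioned into blocks. Each block makes one of at most $s$ choices, which splits it in two or, for a singleton, assigns its value. There are at most $2n$ choices in all, and $n\le s$. Round all choice probabilities to multiples of $2^{-b}$, where $b=\lceil\log_2(2ns/\eps)\rceil$. This moves the output distribution by at most $\eps$.

Let $k=\ell b$. We supply the randomness as $k$ \emph{layers} $a^{t,j}\in X$, for $t\in[\ell]$ and $j\in[b]$. In round $t$, the block with least element $i$ makes its choice using the bits $a^{t,1}_i,\dots,a^{t,b}_i$. This defines a sampler $G:X^k\to X$. Fix all layers except $a^{t,j}$. The blocks of round $t$ are then fixed, and the outputs in each block depend on just one bit of $a^{t,j}$. So $G$ is a projection as a function of any single layer.

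The states of the walk are tuples $a\in X^k$, with $\pi=G$. The first step begins by using its seed to draw a uniform $a\in G^{-1}(\xi_0)$. To do so, compute the likelihood of $\xi_0$ at every node of the tree, sample the choices top-down from their posterior, and pick uniform bits consistent with those choices. In a run, $a$ is then uniform on $X^k$. The $t$-th chart replaces the $t$-th of the $k$ layers by $u$, and the address is the old value of that layer. This gives (W1) and (W2). The only endpoint is $G(u_1,\dots,u_k)$.
\end{proof}

\section{Lifting uniform distribution learners: Proofs of Theorems~\ref{thm:main} and~\ref{thm:any}}

\subsection{Agnostic learning is equivalent to robust learning with $c=1$}

The first direction below is the Frank--Wolfe method~\cite{FW56}. The second is projected gradient ascent with the learner in place of the projection, in the manner of~\cite{GKK08}. It is a squared-loss version of the repeated reconstruction in~\cite{Ghe26}.

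\begin{lemma}\label{lem:equiv}
Under any distribution:
\begin{enumerate}
\item[(a)] an $\eps$-agnostic learner yields a $(9\eps,1)$-robust learner;
\item[(b)] an $(\eps^2,1)$-robust learner yields a $2\eps$-agnostic learner.
\end{enumerate}
Each conversion runs the given learner $N=\lceil\eps^{-2}\rceil$ times, queries $g$ only where those runs make queries, and increases the running time polynomially.
\end{lemma}

\begin{proof}
In both cases we start from $v_0=0$, build $v_1,\dots,v_N$, and output $v=v_t$ for a uniform $t\in\{0,\dots,N-1\}$. Fix $f\in\C$.

(a) Let $h_t$ be the hypothesis on the target $(g-v_t)/2$, and set $v_{t+1}=(1-\eps)v_t+\eps h_t$. Then
\[\|g-v_{t+1}\|^2\le\|g-v_t\|^2-2\eps\ip{g-v_t,h_t-v_t}+4\eps^2.\]
Summing over $t$ shows that the average of $\ip{g-v_t,h_t-v_t}$ is at most $1/(2\eps N)+2\eps\le5\eps/2$. The agnostic guarantee gives $\E\ip{g-v_t,f-h_t}\le2\eps$. Hence $\E\ip{g-v,f-v}\le9\eps/2$, and the claim follows from
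\[\|v-f\|^2=\|g-f\|^2-\|g-v\|^2+2\ip{g-v,f-v}.\]

(b) Let $v_{t+1}$ be the hypothesis on the target $\clip(v_t+\eps g)$. Clipping cannot increase the distance to $f$, so
\[\E\|v_{t+1}-f\|^2\le\E\|v_t+\eps g-f\|^2+\eps^2\le\E\|v_t-f\|^2-2\eps\,\E\ip{f-v_t,g}+2\eps^2.\]
Summing over $t$ gives $\E\ip{f-v,g}\le1/(2\eps N)+\eps\le2\eps$.

Hypotheses are evaluated without access to their targets, so evaluation costs do not compound across rounds.
\end{proof}

\subsection{Putting the pieces together}

\begin{theorem}[Lifting agnostic learners, general version]\label{thm:formal}
Let $\C$ be closed under restrictions, and let $\D$ have a $(k,w,K)$-walk with overhead $\Gamma$. Suppose $\C$ has an oblivious $(\eps^2/100k)$-agnostic learner under $\U$ with $m$ queries and running time $T$. Then $\C$ has an $\eps$-agnostic learner under $\D$ that makes
\[Q=K\cdot(km/\eps)^{O(kw)}\]
nonadaptive queries and runs in time $\poly(Q,T,\Gamma)$. The same holds for projection walks if $\C$ is closed under projections.
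\end{theorem}

\begin{proof}
Lemma~\ref{lem:equiv}(a) gives an oblivious $(\alpha,1)$-robust learner under $\U$ with $\alpha=9\eps^2/(100k)$ and $m\cdot\poly(k/\eps)$ queries. Use it at every level of Lemma~\ref{lem:lift}, with $\delta=\alpha$. Since $(k+1)\alpha\le(\eps/2)^2$, the result is $((\eps/2)^2,1)$-robust under $\D$. Now apply Lemma~\ref{lem:equiv}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $\D$ by a distribution within total variation distance $\eps$ changes all correlations by $O(\eps)$. The running times therefore follow from Theorem~\ref{thm:formal} and Lemmas~\ref{lem:product}, \ref{lem:ising}, and~\ref{lem:circuit}, after rescaling $\eps$. Here we use that every product distribution is arbitrarily close to an Ising model with $J=0$.

If $\D$ is an unknown product distribution, estimate each bias to within $\eps/n$. In case~1, round each estimate to the nearest allowed value.

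For an unknown Ising model we use a theorem of Klivans and Meka~\cite{KM17}: if $|b_i|+\sum_j|J_{ij}|\le W$ for all $i$, then $J$ can be estimated to entrywise error $\zeta$, with probability $1-\zeta$, from samples in time $\poly(n,e^W,1/\zeta)$. We have $W=O(\log n)$. The fields are then recovered from the identity
\[e^{2b_i}=\E\big[\Ind[x_i=1]\,e^{-(Jx)_i}\big]\Big/\,\E\big[\Ind[x_i=-1]\,e^{(Jx)_i}\big],\]
in which both expectations are at least $1/\poly(n)$. Estimating all parameters to within a small multiple of $\eta\eps/n^2$ gives a model that is $\eps$-close to $\D$ and satisfies the Dobrushin condition with $\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Estimate $\D$ as above and use the walk of Lemma~\ref{lem:product}, whose length $k$ is constant. Let $m(\eps)=\poly(n/\eps)$ be the number of examples that the base learner needs for expected error $\eps$. For $t=1,\dots,k$, define
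\[\eps_t=\frac{\eps}{8k\,c_1\cdots c_{t-1}},\qquad c_t=4m(\eps_t).\]
Since $k$ is constant, every $1/\eps_t$ and $c_t$ is $\poly(n/\eps)$. Fact~\ref{fact:auto} gives a $(4\eps_t,c_t)$-robust learner $\A_t$. On a target $f\in\C$, Lemma~\ref{lem:lift} with $\delta=\eps/2$ returns $h$ with $\E\|h-f\|_\D^2\le\eps$. So $\sign(h)$ has expected error at most $\eps$, plus the $O(\eps)$ lost in estimating $\D$.
\end{proof}

\subsection{Adaptive base learners}

A walk whose charts have low dimension lets us prepare for every query that an adaptive learner is likely to make.

\begin{proposition}\label{prop:adaptive}
Let $\C$ be closed under projections. An $(\alpha,1)$-robust learner under $\U$ with $m$ adaptive queries and running time $T$ yields an oblivious $(O(\alpha\log n),1)$-robust learner under $\U$ with running time $\poly(T)\cdot(m/\alpha)^{O(\log n)}$.
\end{proposition}

\begin{proof}
Let $\ell=\lceil18\ln(m/\alpha)\rceil$ and $k=\lceil\log_{3/2}n\rceil$. If $\ell>n$, query all of $X$. Otherwise, let each of $k$ seeds consist of uniform $z,r\in X$ and a uniform map $\gamma:[n]\to[\ell]$. At state $x$, the address is $r$ and the chart is
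\[B(u)_i=\begin{cases}x_i&\text{if }u_{\gamma(i)}=r_{\gamma(i)},\\ z_i&\text{otherwise.}\end{cases}\]
This is a projection with $B(r)=x$. It is determined by $\gamma$ and its values at the two constant strings. For $x\sim\U$, these two values are independent and uniform for every fixed $(r,\gamma)$. So (W1) and (W2) hold.

Use the recursion of Figure~\ref{fig:lift} with one change: a call returns $0$ if the learner asks a query that agrees with $r$ on more than $2\ell/3$ of the first $\ell$ coordinates. Given $B_t$, $H_t$, and $\sigma_t$, the learner's queries are fixed and $r_t$ is uniform. By Hoeffding's inequality, the change takes effect with probability at most $me^{-\ell/18}\le\alpha$. The argument of Lemma~\ref{lem:lift} thus gives $L_{t-1}\le2\alpha+L_t$.

A complete branch of the recursion is described by its agreement sets $S_1,\dots,S_k\subseteq[\ell]$, each of size at most $2\ell/3$. Coordinate $i$ of its endpoint depends on the starting point only if $\gamma_t(i)\in S_t$ for all $t$. For fixed sets, these events are independent over $i$, and each has probability at most $(2/3)^k\le1/n$. Listing all values of such coordinates gives at most $(1+1/n)^n\le e$ endpoints in expectation. We query these endpoints for all of the at most $2^{\ell k}$ sequences of sets, and return $0$ if there are more than $e2^{\ell k}/\alpha$ in total. By Markov's inequality this adds at most $\alpha$ to the error.

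The queries are now nonadaptive. To make each one uniform, pad the list to a fixed length, draw $y\sim\U$, learn the coordinatewise shift $x\mapsto g(xy)$, and shift the hypothesis back.
\end{proof}

\begin{corollary}\label{cor:adaptive}
Let $\C$ be closed under projections and agnostically learnable under $\U$ with membership queries in time $2^{\mathrm{polylog}(n/\eps)}$. Then the same is true under any given product distribution, Ising model in the Dobrushin regime, or polynomial-size probabilistic circuit.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:equiv}(a), Proposition~\ref{prop:adaptive}, and Lemma~\ref{lem:equiv}(b) to obtain an oblivious agnostic learner with quasipolynomial running time. Then proceed as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Lower bounds: Proofs of Theorems~\ref{thm:tight} and~\ref{thm:queries}}

\subsection{The exponent is optimal}

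We need an oblivious form of a result of Gopalan, Kalai, and Klivans~\cite{GKK08}.

\begin{fact}\label{fact:sparse}
Suppose every $f\in\C$ differs on at most a $\zeta$ fraction of $X$ from a Boolean function $\varphi$ with $\sum_S|\widehat\varphi(S)|\le R$. Then $\C$ has an oblivious $(O(\zeta),1)$-robust learner under $\U$ with running time $\poly(n,R,1/\zeta)$.
\end{fact}
\begin{proof}
Let $\gamma=\zeta/R$. The Goldreich--Levin algorithm~\cite{GL89} uses nonadaptive queries and $\poly(n/\gamma)$ time to find, with probability $1-\zeta$, a list $\mathcal L$ containing every $S$ with $|\widehat g(S)|\ge\gamma$. A random shift makes its queries uniform and does not change $|\widehat g(S)|$. The function $P=\sum_{S\in\mathcal L}\widehat g(S)\chi_S$ satisfies
\[\|P-\varphi\|_\U^2-\|g-\varphi\|_\U^2\le2\sum_{S\notin\mathcal L}|\widehat g(S)\widehat\varphi(S)|\le2\zeta.\]
Estimate $P$ to within $\zeta$ in norm from uniform examples, and clip the estimate. Replacing $\varphi$ by $f$ changes each squared distance by at most $4\zeta$.
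\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Fix $\ell=\lfloor\log_2n\rfloor$ disjoint blocks of $q$ coordinates. Call $x$ \emph{valid} if it has exactly one $+1$ in each block. Let $\C_0$ consist of all Boolean functions that depend only on the blocks and equal $-1$ on invalid inputs. Let $\C$ be the closure of $\C_0$ under projections.

\paragraph{Under the uniform distribution.} Fix a projection $\rho$. Let $v_j$ count the input variables that feed block $j$ but no earlier block, and let $v=\sum_jv_j$. For each of the $v_j$ variables, choose one coordinate of block $j$ that it feeds. Given the variables of earlier blocks, these $v_j$ coordinates are independent and uniform, and validity allows at most one of them to be $+1$. Hence
\[\Pr_{u\sim\U}[\rho(u)\text{ is valid}]\le\prod_{j=1}^\ell(v_j+1)2^{-v_j}\le2^{\ell}\,2^{-v/2}\le n2^{-v/2}.\]
Let $f\in\C_0$ and $\zeta>0$. If $2^{v/2}\ge n/\zeta$, then $f\circ\rho$ is $\zeta$-close to a constant. Otherwise, as a Boolean function of $v$ variables, it has Fourier $\ell_1$-norm at most $2^{v/2}<n/\zeta$. Fact~\ref{fact:sparse} and Lemma~\ref{lem:equiv}(b) give an oblivious agnostic learner with running time $\poly(n/\eps)$.

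\paragraph{Under $\mu_p$.} The $q^\ell$ valid patterns are equally likely, and their total probability is $(1-1/q)^{(q-1)\ell}\ge e^{-\ell}\ge n^{-3/2}$. Label them independently at random. Each query or example reveals at most one label. A learner with at most $q^\ell/2$ queries and examples therefore has expected error at least $n^{-3/2}/4>n^{-2}$. Finally, $q^\ell/2\ge n^{\log_2q}/(2q)\ge n^{\log_2q-1}$.
\end{proof}

\subsection{Membership queries are necessary}

A \emph{blackbox lifter} is an algorithm whose only access to $\C$ is through labels of the target and calls to a base learner $\A$. It may run $\A$ on labeled samples of its choice, with any accuracy parameter, and inspect the hypotheses. Its own hypothesis may also call $\A$. We let it know the distribution exactly, so unlabeled conditional samples cannot help it, and we place no limit on its running time.

\begin{theorem}[Formal version of Theorem~\ref{thm:queries}]\label{thm:bb}
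For every $F:X\to\bits$, the class $\C_F$ of restrictions of $F$ has an $\eps$-agnostic learner $\A_F$ under $\U$ that uses $\poly(n/\eps)$ random examples, such that the following holds. Let $F$ be uniformly random and $N=\lfloor2^{n/2000}\rfloor$. Suppose a blackbox lifter receives $N$ examples from $\mu_{1/4}$ labeled by $F$, and makes at most $N$ calls to $\A_F$ in training and in predicting at a fresh $x\sim\mu_{1/4}$. Then it errs at $x$ with probability at least $1/2-2^{-\Omega(n)}$.
\end{theorem}

\begin{proof}
Call an ordered pair $(y,y')$ \emph{skewed} if the Hamming distance between $y$ and $y'$ exceeds the number of $+1$s in $y$ by at least $n/16$. For two independent uniform points of any subcube, this difference has mean at most $0$. For two independent points from $\mu_{1/4}$, it has mean $3n/8-n/4=n/8$. By Hoeffding's inequality, the first kind of pair is skewed with probability at most $e^{-n/512}$, and the second with probability at least $1-e^{-n/512}$.

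\paragraph{The base learner.} Let $M=\lceil32n/\eps^2\rceil$ and $d=\min(n,\lceil512\ln(M^2/\eps)\rceil)$. Let $(u_j,g_j)_{j\le M}$ be the first $M$ labeled examples. Say that a restriction $\rho$ \emph{passes} if:
\begin{enumerate}
\item[(i)] the points $\rho(u_1),\dots,\rho(u_M)$ are distinct, and no ordered pair of them is skewed;
\item[(ii)] $\sum_{j\le M}g_j\,F(\rho(u_j))\ge\eps M$.
\end{enumerate}
The candidates of $\A_F$ are all Boolean functions of at most $d$ variables, together with $F\circ\rho$ for every $\rho$ that passes. It returns the candidate with the highest empirical correlation on its whole sample, breaking ties by a fixed rule. All possible candidates lie in a fixed family of size $2^{O(n+2^d)}$. So with $\poly(n/\eps)$ examples, every empirical correlation is accurate to $\pm\eps$ with probability $1-\eps$.

Fix a target $g$ and $f=F\circ\rho$. If $\rho$ has at most $d$ free coordinates, then $f$ is a candidate. If $\ip{f,g}_\U\le2\eps$, then a constant function has correlation at least $\ip{f,g}_\U-2\eps$. In the remaining case $d<n$, and $\rho$ fails to pass with probability at most
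\[M^22^{-d}+M^2e^{-n/512}+e^{-\eps^2M/2}\le3\eps.\]
So $\A_F$ is $O(\eps)$-agnostic, and we rescale $\eps$.

\paragraph{The lifter.} Let $\A_0$ be the same learner with no restriction ever passing. It does not depend on $F$. Run the lifter with $\A_0$ in place of $\A_F$, and let $E$ be its set of example points. Except with probability $N^2e^{-n/512}+N(5/8)^n$, every ordered pair of distinct points in $E$ is skewed and $x\notin E$. Assume this is so. The whole execution is then independent of the values of $F$ outside $E$, so the prediction is wrong with probability $1/2$.

Consider one call in this execution and one $\rho$ satisfying (i). At most one of the points $\rho(u_j)$ lies in $E$. The values of $F$ at the others are independent uniform signs, independent of the labels $g_j\in[-1,1]$ supplied by the lifter. So (ii) holds with probability at most $e^{-\eps^2M/8}\le e^{-4n}$. By a union bound over $3^n$ restrictions and $N$ calls, no restriction ever passes, except with probability $2^{-\Omega(n)}$. When none does, the executions with $\A_0$ and with $\A_F$ are identical.
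\end{proof}

\end{document}
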